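# Polynomial-Time Navigation in Median Spaces with Convex Obstacles of Bounded Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent system of implications among $n$ Boolean queries determines a median graph of possible worlds, or equivalently a CAT(0) cube complex. This space may have exponentially many vertices and dimension as large as $n$. Guralnik and Koditschek proposed such spaces as internal models for resource-bounded agents, and raised the problem of repairing navigation in them when some worlds turn out to be impossible.

We solve this problem when the impossible worlds are given as a union of $s$ convex sets, no $r+1$ of which share a vertex. With $N=n+s$, a deterministic algorithm running in time $N^{O(r)}$ finds a vertex in each component of the free space, decides reachability, and constructs a navigation function for any convex goal. The $k$-th real Betti number of the free space is at most $N^{O(r2^k(k+1)^2)}$. The dimension appears in neither exponent. Examples show that paths of length $\Omega_r(N^{r+1})$ may be necessary, and that the $k$-th Betti number may be $\Omega_{r,k}(N^{r2^k})$.

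In particular, motion planning for a point among axis-parallel boxes with disjoint interiors takes polynomial time, even when the dimension is part of the input.

## 1. Introduction

### 1.1. Motivation.

The universal memory architecture (UMA) of Guralnik and Koditschek [14] stores only implications between pairs of queries. The worlds compatible with these implications form a median graph $X$, whose convex subsets are described by conjunctions of literals. An agent can move along a geodesic to a convex goal without ever listing the vertices of $X$.

This economy has a topological cost. The cube complex spanned by $X$ is contractible, while the set $F\subseteq X$ of worlds that can actually occur may have holes. The effect is already visible in the experiments of [14, §5.4], where performance deteriorates when an agent is moved from an interval to a circle. The closing discussion of that paper calls for a representation of the impossible worlds that can be used to correct geodesic navigation.

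The natural candidate is a list of forbidden conjunctions, that is, of convex obstacles. For arbitrary lists, reachability is PSPACE-complete [13]. One may instead require the obstacles to be disjoint, as in the sphere worlds of Koditschek and Rimon [17]. In a graph, however, disjoint obstacles can touch, so they can still form walls and mazes. The remaining space need not be a union of polynomially many convex sets (Example 2.3). It is therefore unclear at the outset whether short paths even exist.

We show that they exist and can be found efficiently, provided the obstacles have bounded overlap.

### 1.2. Contributions: Planning and Topology under Bounded Overlap.

Let $X$ be presented by implications among $n$ queries. Let $F$ be the complement in $X$ of $s$ convex sets, each presented by a conjunction, and put $N=n+s$. Assume that each vertex lies in at most $r$ of these sets.

**Computational Complexity.** In time $N^{O(r)}$ one can list one vertex from every component of $F$, decide whether two vertices are joined in $F$, and find a path if they are. Thus every component has diameter $N^{O(r)}$ (Theorem 4.3).

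**Reactive Control.** In the same time one can build, for any convex goal, a navigation function and a memoryless control law that descends it. The law reaches the goal from every vertex from which the goal is reachable. One decision costs $N^{O(1)}$ time, with an exponent independent of $r$.

**Topology of the Free Space.** The set $F$ has at most $(1+sn)^{4r}$ components, and its $k$-th real Betti number is $N^{O(r2^k(k+1)^2)}$ (Theorem 4.4).

**Sharpness.** The exponent $O(r)$ is optimal up to a constant factor. This is unconditional for path length, and holds under the Exponential Time Hypothesis (ETH) for running time. The exponent in the Betti bound is optimal up to the factor $O((k+1)^2)$ (Theorem 4.5).

**Other Settings.** The results apply to boxes in $\mathbb R^d$ and to the reconfiguration of Boolean formulae. They also apply to an agent that discovers obstacles by colliding with them, provided it can tell which obstacle it has hit (Section 5).

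The proofs rest on a ranking of the worlds that is adapted to the obstacles. The ranking is encoded by a decision tree and serves as a Morse function on $F$. For fixed $r$ and $k$, we choose the tree so that there are only polynomially many critical points of index at most $k$.

### 1.3. Related Work.

Motion planning with unboundedly many degrees of freedom is PSPACE-hard [24]. General roadmap algorithms [6] and general bounds on Betti numbers [2] are exponential in the dimension. The navigation functions of [17, 22] work in any dimension, but they concern separated obstacles, which cannot be assembled into walls. Geodesics in CAT(0) cube complexes without obstacles were studied in [1], and Hayashi [15] approximates them in time polynomial in the size of the succinct presentation.

Gopalan, Kolaitis, Maneva and Papadimitriou [13] classify reachability in Boolean solution spaces according to the relations allowed in the formula. The problem is polynomial for 2-CNF. For 3-CNF it is PSPACE-complete, and diameters can be exponential. Our hypothesis allows clauses of any length and sign pattern, and restricts how they interact.

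Disjoint obstacles in the Hamming cube correspond to *hitting formulas*. Their satisfiability is decided by counting [16], and inclusion–exclusion extends this to bounded overlap [12]. Filmus, Hirsch, Riazanov, Smal and Vinyals [12] also show that unsatisfiable hitting formulas have decision-tree refutations of quasi-polynomial size, and that polynomial size is not always possible. These methods do not address connectivity. Moreover, counting is unavailable for general $X$, since computing $|X|$ is #P-hard [23]. We know of no earlier polynomial bound on the number of components, the diameter, or the cost of reachability, even for $r=1$ in the Hamming cube.

Several of our tools are borrowed. Peripheral decompositions of median graphs are due to Mulder [21], and descending links to Bestvina and Brady [5]. For $r=1$, Lemma 3.2 is a pairwise-conflict argument of the kind used for unambiguous certificates in [4]. Lemma 3.3 is a weighted form of Lew's minimum-degree criterion [19]. Lemma 3.6 is an entropy argument in the style of Shearer's lemma [9]. Running two recursive calls against each other is a device associated with Ehrenfeucht and Haussler [11] and with Beame and Pitassi [3]. We prove the versions we need.

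### 1.4. Structure of this Paper.

Section 2 introduces obstacles and the rankings we use. Section 3 constructs a ranking with few critical points. Section 4 derives the main theorems, and Section 5 gives applications. Limitations are discussed in Section 6. The longer proofs are in the appendices.

## 2. Model Spaces with Obstacles.

### 2.1. Poc Sets and their Duals.

A finite *poc set* $\mathbf P$ is a finite poset with a minimum $\mathbf 0$ and a fixed-point-free, order-reversing involution $a\mapsto a^*$, such that $a\le a^*$ only for $a=\mathbf 0$. Every non-degenerate system of implications reduces to a poc set with the same model space [14, §2.3]. Elements other than $\mathbf 0,\mathbf 0^*$ are called *literals*. They form $n\geq 1$ complementary pairs.

A set $A$ of literals is a *selection* if $A\cap A^*=\varnothing$. It is *coherent* if no $a,b\in A$ satisfy $a\le b^*$. For $\sigma\subseteq A$ write
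$$[A]_\sigma:=(A\smallsetminus\sigma)\cup\sigma^*,$$
and abbreviate $[A]_{\{a\}}$ to $[A]_a$.

The *dual* $X$ of $\mathbf P$ consists of the coherent sets containing one literal from each pair. It is a median graph, in which two vertices are adjacent when they differ in one pair. For $Y\subseteq X$, let $\mathtt{Cube}(Y)$ be the complex of all faces of the Hamming cube whose vertices lie in $Y$. Put
$$\mathfrak h(A):=\{x\in X\mid A\subseteq x\},\qquad C^\sharp:=\bigcap_{x\in C}x\quad(\varnothing\neq C\subseteq X).$$

We use the following standard facts; see [25] and [14, §2.4, Appendices A and C].

* Every vertex is upward closed. If $a$ is minimal in a vertex $x$, then $[x]_a\in X$.
* The set $\mathfrak h(A)$ is non-empty exactly when $A$ is coherent. In that case $\mathfrak h(A)^\sharp$ consists of the literals lying above some element of $A$.
* The non-empty convex sets are exactly the non-empty sets $\mathfrak h(A)$. Each satisfies $C=\mathfrak h(C^\sharp)$.

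A literal $a$ *cuts* a convex set $C$ if both $\mathfrak h(a)$ and $\mathfrak h(a^*)$ meet $C$. A non-empty convex set is itself the dual of the poc set formed by the literals cutting it. We always store $C$ as $C^\sharp$, so intersection, emptiness and membership take polynomial time.

### 2.2. Obstacles and Ply.

**Definition 2.1 (instance, free space).** An *instance* consists of $\mathbf P$ and non-empty convex sets $O_1,\dots,O_s\subseteq X$, $s\ge1$, called *obstacles*. Its *ply* $r$ is the largest number of obstacles containing a common vertex. Its *free space* is
$$F:=X\smallsetminus(O_1\cup\dots\cup O_s),$$
regarded as an induced subgraph. We put $N:=n+s$.

The ply can be computed in time $N^{r+O(1)}$ by testing subfamilies in order of size. We therefore treat it as known.

**Example 2.2 (a circle).** Let $X$ be the $3\times3$ grid, with its central vertex as the only obstacle. Then $F$ is an $8$-cycle. This is the compass of [14, Appendix A.2].

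**Example 2.3 (no small cell decomposition).** The following is the sink function of [7]. Let $X$ be the Hamming cube of orientations of the complete graph on $s\ge4$ nodes. Let $O_i$ consist of the orientations in which node $i$ is a sink. These obstacles are disjoint, and $|F|\ge|X|/2$. A convex subset of $F$ must fix an outgoing edge at every node, so it has at most $2^{-s}|X|$ vertices. Hence at least $2^{s-1}$ convex subsets of $F$ are needed to cover it.

### 2.3. Peelings and Descending Links.

Call a literal *peripheral* in a convex set $C$ if it is minimal among the literals cutting $C$.

**Lemma 2.4.** *Let $C$ be convex, with $|C|\ge2$.*

1. *If $a$ is peripheral in $C$ and $x\in C\cap\mathfrak h(a)$, then $[x]_a\in C$.*
2. *There are peripheral literals $a,b$ in $C$ with $b\le a^*$.*

*Proof.* Suppose $c\in x$ and $c<a$. Then $c$ does not cut $C$, so $c\in C^\sharp$. This gives $a\in C^\sharp$, which is false. Thus $a$ is minimal in $x$, and $[x]_a$ is a vertex. It still contains $C^\sharp$, proving (1). For (2), take any peripheral $a$, and take $b$ minimal among the literals that cut $C$ and satisfy $b\le a^*$. ∎

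**Definition 2.5 (states, peelings).** A *state* is a pair $(C,M)$, where $C$ is non-empty and convex and $M\subseteq C^\sharp$. *Splitting* it at a literal $a$ that cuts $C$ produces two children:
$$\text{marked: }\ (C\cap\mathfrak h(a),\,M\cup\{a\}),\qquad\text{unmarked: }\ (C\cap\mathfrak h(a^*),\,M).$$
The edges to these children are labelled $a$ and $a^*$, and are likewise called marked and unmarked.

A *peeling* is a tree of states with root $(X,\varnothing)$, in which every node $(C,M)$ with $|C|\ge2$ is split at a literal peripheral in $C$.

Fix a peeling. Its depth is at most $n$, and each $x\in X$ determines a branch ending in a leaf $(\{x\},M(x))$. Write $x\prec y$ if $x$ takes the unmarked edge at the node where the branches of $x$ and $y$ part. This is a total order on $X$.

**Lemma 2.6.** *For every non-empty $\sigma\subseteq M(x)$, the set $[x]_\sigma$ is a vertex and $[x]_\sigma\prec x$. Every neighbor of $x$ that precedes $x$ has the form $[x]_a$ with $a\in M(x)$.*

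*Proof.* See Appendix A.1. ∎

**Definition 2.7 (descending link).** For $x\in F$, put
$$L_x:=\{\sigma\subseteq M(x)\mid [x]_\tau\in F\text{ for all }\tau\subseteq\sigma\}.$$

This is a simplicial complex containing the empty face. By Lemma 2.6, its faces correspond to the cubes of $\mathtt{Cube}(F)$ whose last vertex is $x$. Homology is taken with real coefficients throughout, and $\widetilde H_{-1}(\{\varnothing\})=\mathbb R$.

## 3. Landmarks: Rankings with Few Critical Points.

We first find a condition on states that is easy to test and holds along the branch of every critical point. We then choose a peeling in which few states satisfy it. Fix an integer $k\ge0$.

### 3.1. Witnesses and Viable States.

Let $\mathcal W$ consist of the empty set and all selections
$$[O_i^\sharp]_\sigma,\qquad 1\le i\le s,\quad\sigma\subseteq O_i^\sharp,\quad1\le|\sigma|\le k+1.$$
Its members are called *witnesses*. There are at most $1+sn^{k+1}$ of them. Set
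$$\alpha:=\frac1{2^{k+1}(k+1)\,r},\qquad\Lambda_k:=(1+sn^{k+1})^{2/\alpha}.$$

**Definition 3.1 (viability, landmarks).** A state $(C,M)$ is *viable* if there is a random witness $W$ such that

* $W\cap(C^\sharp)^*=\varnothing$ always, and
* $\Pr(a\in W)\ge\alpha$ for every $a\in M$.

A vertex is a *landmark* of a peeling if its leaf is viable.

Testing viability amounts to solving a linear program with at most $|\mathcal W|$ variables. Say that $(C',M')$ *refines* $(C,M)$ if $C'\subseteq C$ and $M'\supseteq M$. Any state with a viable refinement is viable. In particular, ancestors of viable nodes are viable.

The ply enters through the next lemma. It says that when many directions are blocked at one vertex, a single obstacle mentions a fixed fraction of them.

**Lemma 3.2.** *Fix a peeling, a vertex $x$, and a set $\tau\subseteq M(x)$ with $|\tau|\le k$ and $y:=[x]_\tau\in F$. Let $B\subseteq M(x)\smallsetminus\tau$ satisfy $[y]_a\notin F$ for all $a\in B$. Then, for any non-negative weights $\nu$ on $B$, some witness $W\subseteq x$ satisfies*
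$$\nu(W\cap B)\ge\frac{\nu(B)}{2r}.$$

*Proof.* See Appendix A.2. ∎

Homology in a descending link forces many directions to be blocked.

**Lemma 3.3.** *Let $L$ be a simplicial complex whose faces are subsets of a finite set $M$, and let $\nu$ be a strictly positive probability distribution on $M$. If $\widetilde H_{j-1}(L)\ne0$, then some $\tau\in L$ with $|\tau|=j$ satisfies*
$$\nu\{b\in M\mid\tau\cup\{b\}\notin L\}\ge\frac1{j+1}.$$

*Proof.* See Appendix A.3. ∎

**Proposition 3.4 (critical points are landmarks).** *Fix a peeling, and let $x\in F$.*

1. *Let $(C,M)$ be a node on the branch of $x$. If $[x]_a\notin F$ for all $a\in M$, then $(C,M)$ is viable.*
2. *If $\widetilde H_{j-1}(L_x)\neq0$ for some $0\le j\le k$, then $x$ is a landmark.*

*Proof.* See Appendix A.4. ∎

### 3.2. Lean Trees.

Viability constrains only the marked edges of a branch. This suffices for counting, as long as marked edges lead to the smaller subtrees.

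**Definition 3.5 (lean tree).** A *lean tree* over a state is a tree obtained from that state by successive splittings, not necessarily at peripheral literals, such that:

* every leaf is viable;
* at every internal node, the marked subtree has at most as many leaves as the unmarked subtree.

Leaves need not be singletons, and a one-node tree is allowed. Let $\lambda(C,M)$ be the largest number of leaves of a lean tree over $(C,M)$. Set $\lambda(C,M)=0$ if the state is not viable.

**Lemma 3.6.** *Every state satisfies $\lambda(C,M)\le\Lambda_k$.*

*Proof.* See Appendix B.1. ∎

**Lemma 3.7.** *Let $a,b$ cut $C$, with $b\le a^*$. For $c\in\{a,b\}$, let $l_c$ and $h_c$ be the values of $\lambda$ at the marked and unmarked children obtained by splitting $(C,M)$ at $c$. Put $u=\min(l_a,l_b)$. Then, for both choices of $c$,*
$$h_c\ge u\qquad\text{and}\qquad\lambda(C,M)\ge h_c+u.$$

*Proof.* See Appendix B.2. ∎

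### 3.3. Choosing the Peeling.

Lemma 3.7 suggests splitting at whichever of $a,b$ has the smaller value of $l_c$. We have no efficient way to compute $\lambda$, so the algorithm tries both literals and keeps the one whose computation finishes first.

**Algorithm $\mathtt{BUILD}(C,M)$.**

1. Test $(C,M)$ for viability. If it is not viable, or if $|C|=1$, return this single node.
2. Choose $a,b$ as in Lemma 2.4(2), by a fixed rule.
3. Run $\mathtt{BUILD}$ on the marked child for $a$ and on the marked child for $b$, alternating between the two runs after each viability test. When one run returns, abandon the other. Let $c\in\{a,b\}$ be the literal whose run returned.
4. Run $\mathtt{BUILD}$ on the unmarked child for $c$. Return the tree that splits $(C,M)$ at $c$ and has the two computed subtrees.

Extend the output of $\mathtt{BUILD}(X,\varnothing)$ to a peeling by splitting every remaining node at its first peripheral literal, in some fixed enumeration. This extension is never stored. Any one of its branches can be computed in polynomial time.

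**Proposition 3.8.**

1. *Some peeling has at most $\Lambda_k$ landmarks.*
2. *$\mathtt{BUILD}(X,\varnothing)$ performs at most $1+3n\Lambda_k^2$ viability tests. Its output has at most that many nodes, and contains every viable node of the extended peeling.*

*Proof.* See Appendix B.3. ∎

## 4. Navigation and Topology.

### 4.1. Roadmaps and Navigation Functions.

In this subsection take $k=1$, and use the peeling produced by $\mathtt{BUILD}$. Let $T=N^{O(r)}$ be the number of stored nodes.

A *descent step* at $x\in F$ moves to $[x]_a$, where $a$ is the first marked literal on the branch of $x$ for which $[x]_a$ is free. If there is no such literal, $x$ is a *sink*. The *descent path* from $x$ repeats this step until it reaches a sink.

**Lemma 4.1.** *Every descent path has at most $T$ edges, and every sink is a landmark.*

*Proof.* Consider a step from $x$ that flips $a$. Let $v=(C,M)$ be the node on the branch of $x$ that is split at $a$. By the choice of $a$, no flip of a literal in $M$ is free. Proposition 3.4(1) shows that $v$ is viable, so $v$ is stored.

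By Lemma 2.4(1), the new vertex lies below the unmarked child of $v$. It therefore precedes every vertex below the marked child. Since the path is $\prec$-decreasing, $v$ is never used again. This gives the length bound.

At a sink $x$ we have $L_x=\{\varnothing\}$, so Proposition 3.4(2) applies with $j=0$. ∎

Define the *roadmap* $R$ to be the subgraph of $F$ consisting of:

* all free landmarks;
* all edges from a free landmark to a free neighbor preceding it;
* the descent paths from those neighbors.

It has $O(nT^2)$ vertices, and can be constructed in time $N^{O(r)}$.

**Proposition 4.2.** *Every component of $F$ contains exactly one component of $R$.*

*Proof.* See Appendix C.1. ∎

**Theorem 4.3 (Navigation).** *For instances of ply $r$, each of the following can be done deterministically in time $N^{O(r)}$.*

1. *List exactly one vertex from each component of $F$. In particular, decide whether $F$ is empty and whether it is connected.*
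2. *Decide whether two given free vertices are joined by a path in $F$, and output such a path if they are.*
3. *Given a convex goal $K$, let $U$ be the union of the components of $F$ meeting $K$. Build a table defining a function $\varphi:U\to\mathbb N$ and a control law $\mathtt{next}:U\smallsetminus K\to U$ such that:*
   * *$\varphi$ vanishes exactly on $U\cap K$;*
   * *$\mathtt{next}(x)$ is a neighbor of $x$ with $\varphi(\mathtt{next}(x))<\varphi(x)$;*
   * *iterating $\mathtt{next}$ reaches $K$ within $N^{O(r)}$ steps;*
   * *both $\varphi(x)$ and $\mathtt{next}(x)$ can be evaluated from the table in time $N^{O(1)}$.*

*All implied constants are absolute.*

*Proof.* See Appendix C.2. ∎

### 4.2. Betti Numbers.

**Theorem 4.4 (Topology).** *For every instance of ply $r$ and every $k\ge0$,*
$$\dim H_k(\mathtt{Cube}(F);\mathbb R)\;\le\;n^k\,(1+sn^{k+1})^{2^{k+2}(k+1)r}.$$

*Proof.* Use the peeling of Proposition 3.8(1). Build $\mathtt{Cube}(F)$ by adding the free vertices in the order $\prec$, each together with the cubes of which it is the last vertex.

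When $x$ is added, the relative cellular chain complex has one generator of degree $|\sigma|$ for each $\sigma\in L_x$. It is the augmented chain complex of $L_x$, shifted by one. The long exact sequences of these pairs give
$$\dim H_k(\mathtt{Cube}(F))\le\sum_{x\in F}\dim\widetilde H_{k-1}(L_x).$$
By Proposition 3.4(2), only landmarks contribute. There are at most $\Lambda_k$ of them, and each contributes at most $\binom nk\le n^k$. ∎

### 4.3. Sharpness of the Exponents.

**Theorem 4.5 (Lower Bounds).**

1. *For each $r\ge1$ there are instances of ply at most $r$, with $N$ arbitrarily large, in which a component of $F$ has diameter $\Omega_r(N^{r+1})$.*
2. *For each $r\geq1$ and $k\ge0$ there are instances of ply at most $r$, with $N$ arbitrarily large, for which $\dim H_k(\mathtt{Cube}(F))=\Omega_{r,k}(N^{r2^k})$.*
3. *Under ETH, no algorithm decides whether $F=\varnothing$ in time $f(r)N^{o(r)}$, for any computable function $f$.*

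*Proof.* See Appendix D. ∎

## 5. Applications.

### 5.1. Boxes in Euclidean Space.

By a *box* we mean a product of closed intervals, possibly unbounded, with non-empty interior. The case $r=1$ below allows boxes to touch in arbitrary ways.

**Corollary 5.1.** *Let $\Omega\subseteq\mathbb R^d$ be the complement of $s\geq1$ boxes, with no point interior to more than $r$ of them. Using $(2ds)^{O(r)}$ arithmetic operations and comparisons, one can decide whether two points are joined in $\Omega$, and find a polygonal path if they are. Moreover,*
$$\dim H_k(\Omega;\mathbb R)\le(2ds)^{O(r2^k(k+1)^2)}.$$

*Proof.* The facet hyperplanes of the boxes form a grid. Its open $d$-cells are the vertices of a product of paths, which is the dual of a poc set with $n\le2ds$. The boxes become convex obstacles of ply at most $r$.

Relatively open faces of the grid correspond to cubes of this product. Such a face lies in $\Omega$ exactly when all $d$-cells incident to it are free. So $\Omega$ is the union of the faces dual to the cubes of $\mathtt{Cube}(F)$. The usual retraction in the barycentric subdivision deforms $\Omega$ onto this dual complex.

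A point of $\Omega$ is joined by a segment in $\Omega$ to a chosen center of any incident $d$-cell. Likewise, an edge of $F$ gives a segment between two centers. Now apply Theorems 4.3 and 4.4. ∎

### 5.2. Reconfiguration of Boolean Formulae.

**Corollary 5.2.** *Let $\phi$ be a 2-CNF and $\psi$ a CNF, of total length $\ell$. Suppose no model of $\phi$ falsifies more than $r\geq1$ clauses of $\psi$. Then one can decide in time $\ell^{O(r)}$ whether $\phi\wedge\psi$ is satisfiable. In the same time one can decide whether two of its models are joined, through models, by single-variable flips.*

*Proof.* We may assume $\phi$ is satisfiable. Eliminate its forced variables and identify equivalent literals. The models of $\phi$ then form the dual of a poc set, and the clauses of $\psi$ define convex obstacles of ply at most $r$. Theorem 4.3(1) decides satisfiability.

A variable equivalent under $\phi$ to another variable, or to its negation, can never be flipped alone. Fix all such variables at their values in the first model, and reject if the second model disagrees. What remains is a convex set whose edges are exactly the single-variable flips. Apply Theorem 4.3(2) to it. ∎

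### 5.3. Learning the Obstacles.

Suppose an agent knows $\mathbf P$ and its own free position, but does not know the obstacles. When it attempts to move to a vertex outside $F$, it stays in place and receives the index of an obstacle containing that vertex.

**Corollary 5.3.** *On an instance of ply $r$, such an agent can serve any sequence of convex goals with at most $s(n+1)$ collisions in total. For each goal, it either reaches the goal or correctly reports it unreachable, using $N^{O(r)}$ moves and time.*

*Proof.* For each index $i$ received so far, keep the intersection $A_i$ of the vertices at which $i$ was reported. Since $O_i^\sharp\subseteq A_i$, the estimate $\mathfrak h(A_i)$ lies inside $O_i$. The estimates therefore have ply at most $r$.

Plan around the estimates using Theorem 4.3, and replan after each collision, as is customary in unknown terrain [18]. If no plan exists, the goal is unreachable in $F$ as well. A planned vertex lies outside every estimate, so each collision either creates some $A_i$ or removes a literal from it. This happens at most $n+1$ times for each $i$. ∎

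The set $A_i$ is the minset of a qualitative snapshot [14, §4.1] that receives the collisions with $O_i$ at constant rank. An UMA can thus maintain the estimates with its existing update rule.

The indices cannot be dispensed with. In $\{0,1\}^m\times\{0,1,2\}$, block the middle layer except for one door $(w,1)$. This wall is a union of $m$ disjoint convex sets, classified by the first coordinate of disagreement with $w$. A deterministic agent told only that it has collided may need $2^m-1$ collisions to cross.

## 6. Discussion.

A median model space with a list of forbidden conjunctions can describe circles, mazes and disconnected environments. We have shown that planning in it remains polynomial as long as the list has bounded overlap. The exponentially large model space is accessed only through one decision tree of polynomial size.

**Limitations.** The constants in the exponents are large, and we have not tried to optimize them. The paths we produce need not be shortest. The agent is assumed able to traverse any edge of $F$, so learning the effects of actions is a separate problem. Finally, ply is a property of the given list of obstacles. We do not show how to find a short list of small ply for an arbitrary set of impossible worlds.

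**Further questions.** Theorem 4.4 bounds the Betti numbers but does not compute them. Can $H_k(\mathtt{Cube}(F))$ be computed in polynomial time for fixed $k\ge1$ and $r$? It would also be useful to update the stored tree, without rebuilding it, when a revision adds or retracts an implication.

## Appendix A. Peelings and Witnesses (proofs).

### A.1. Proof of Lemma 2.6.

Let $a$ be the first element of $\sigma$ on the branch of $x$, and let $C$ be the convex set of the node split at $a$. We show by induction on $|\sigma|$ that $[x]_\sigma\in C\cap\mathfrak h(a^*)$.

Put $z=[x]_{\sigma\smallsetminus\{a\}}$. If $\sigma=\{a\}$, then $z=x$. Otherwise, by induction, $z$ lies in the convex set of a later node on the branch. In both cases $z\in C\cap\mathfrak h(a)$. Lemma 2.4(1) gives $[x]_\sigma=[z]_a\in C\cap\mathfrak h(a^*)$. Thus $[x]_\sigma$ takes the unmarked edge where $x$ takes the marked one, so $[x]_\sigma\prec x$.

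Conversely, suppose $[x]_a$ is a vertex. Its branch parts from that of $x$ at a node whose edges are labelled $a$ and $a^*$. If $[x]_a\prec x$, then the edge labelled $a$ is marked, so $a\in M(x)$. ∎

### A.2. Proof of Lemma 3.2.

If $\nu(B)=0$, take $W=\varnothing$. Otherwise normalize so that $\nu(B)=1$.

For $a\in B$, choose an obstacle $O_a$ containing $[y]_a$. Since $y\notin O_a$, we have $a^*\in O_a^\sharp$. Put
$$W_a:=x\cap\bigl(O_a^\sharp\cup(O_a^\sharp)^*\bigr).$$
Then $a\in W_a\subseteq x$. Since $O_a^\sharp\subseteq[x]_{\tau\cup\{a\}}$, the set $W_a$ arises from $O_a^\sharp$ by flipping between $1$ and $k+1$ literals. Hence $W_a$ is a witness.

Form a graph on $B$ by joining distinct $a,b$ when $b\in W_a$ or $a\in W_b$. Let $I$ be an independent set. By Lemma 2.6, $[y]_I=[x]_{\tau\cup I}$ is a vertex of $X$. For $a\in I$, it differs from $[y]_a$ only in pairs that do not occur in $O_a^\sharp$. So $[y]_I\in O_a$.

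The obstacles $O_a$ with $a\in I$ are distinct, because $a^*$ belongs to $O_a^\sharp$ but not to $O_b^\sharp$ for $b\in I\smallsetminus\{a\}$. They share the vertex $[y]_I$, so $|I|\le r$.

The Motzkin–Straus theorem [20] states that, in a graph with independence number at most $r$, two independent samples from any distribution on the vertices are equal or adjacent with probability at least $1/r$. In our graph, that event implies $b\in W_a$ or $a\in W_b$. Therefore
$$\frac1r\le2\sum_{a\in B}\nu(a)\,\nu(W_a\cap B),$$
and some $W_a$ has the required weight. ∎

### A.3. Proof of Lemma 3.3.

If $j=0$, then $L=\{\varnothing\}$ and we take $\tau=\varnothing$. Assume $j\ge1$.

Regard cochains as alternating functions on tuples from $M$, equal to zero on tuples that are not orderings of faces. Give each face $\sigma$ the weight $\prod_{a\in\sigma}\nu(a)$, and use the resulting inner product. Since the reduced cohomology in degree $j-1$ is non-zero, there is a non-zero cocycle $f$ orthogonal to all coboundaries (a harmonic cochain in the sense of [10]). Orthogonality says that
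$$\sum_{b\in M}\nu(b)f(b,\eta)=0\tag{A.1}$$
for every ordered face $\eta$ with $j-1$ elements.

Choose $\tau=(a_1,\dots,a_j)$ maximizing $|f|$. Write $\tau[i\to b]$ for $\tau$ with $a_i$ replaced by $b$, and put
$$g(b):=\sum_{i=1}^jf(\tau[i\to b]),\qquad B:=\{b\in M\mid\tau\cup\{b\}\notin L\}.$$
By (A.1), $\sum_b\nu(b)g(b)=0$. There are three cases for $b$.

* If $b\in\tau$, all but one of the tuples in $g(b)$ have a repeated entry, and $g(b)=f(\tau)$.
* If $b\notin\tau\cup B$, the cocycle identity on the face $\tau\cup\{b\}$ gives $g(b)=f(\tau)$.
* If $b\in B$, then $|g(b)|\le j|f(\tau)|$.

Hence $(1-\nu(B))|f(\tau)|\le j\,\nu(B)|f(\tau)|$. Since $f(\tau)\neq0$, we get $\nu(B)\ge1/(j+1)$. ∎

### A.4. Proof of Proposition 3.4.

In part (2), put $(C,M)=(\{x\},M(x))$. In both parts we must show that $(C,M)$ is viable. If $M=\varnothing$, the empty witness suffices. Otherwise, it is enough to prove the following.

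> $(\dagger)$ For every strictly positive probability distribution $\nu$ on $M$, some witness $W\subseteq x$ has $\nu(W\cap M)\ge\alpha$.

Indeed, there are finitely many witnesses, so $(\dagger)$ extends to all distributions by continuity. The minimax theorem then yields a random witness $W\subseteq x$ containing each $a\in M$ with probability at least $\alpha$. Since $C^\sharp\subseteq x$, such a witness avoids $(C^\sharp)^*$.

In part (1), statement $(\dagger)$ follows from Lemma 3.2 with $\tau=\varnothing$ and $B=M$.

In part (2), apply Lemma 3.3 to $L_x$. It gives a face $\tau$ of size $j$ for which $B=\{b\in M\mid\tau\cup\{b\}\notin L_x\}$ has weight at least $1/(j+1)$. For $\tau'\subseteq\tau$, put
$$B_{\tau'}:=\{b\in B\mid[x]_{\tau'\cup\{b\}}\notin F\}.$$
Every $[x]_{\tau'}$ is free, so these $2^j$ sets cover $B$. Apply Lemma 3.2 to the heaviest of them. The resulting witness has weight at least
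$$\frac1{2r\cdot2^j(j+1)}\ge\alpha.\qquad∎$$

## Appendix B. Lean Trees (proofs).

### B.1. Proof of Lemma 3.6.

Consider a lean tree with $m$ leaves. For an edge $e$, let $p_e$ be the number of leaves below $e$, divided by the number of leaves below its upper endpoint. Write $e\in\ell$ if $e$ is on the branch of the leaf $\ell$. Then $\prod_{e\in\ell}p_e=1/m$.

For each leaf $\ell$, fix a distribution $\mu_\ell$ on $\mathcal W$ certifying its viability. A witness in the support of $\mu_\ell$ contains the complement of no label on the branch of $\ell$. Each marked label on that branch is contained in the witness with probability at least $\alpha$.

Given a witness $W$, define a random walk down the tree. At a node where one of the two labels belongs to $W$, follow that edge. This is unambiguous because $W$ is a selection. At any other node, follow the edge $e$ with probability $p_e$. Let $q_W(\ell)$ be the probability of ending at $\ell$. Whenever $\mu_\ell(W)>0$,
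$$q_W(\ell)=\frac{Z(\ell,W)}m,\qquad\text{where}\quad Z(\ell,W):=\prod_{e\in\ell,\ \mathrm{label}(e)\in W}\frac1{p_e}.$$

Now choose $\ell$ uniformly, and then choose $W$ according to $\mu_\ell$. We obtain
$$\mathbb E\,Z=\sum_W\sum_\ell\mu_\ell(W)\,q_W(\ell)\le|\mathcal W|.$$
All terms $\log(1/p_e)$ are non-negative. Hence, by Jensen's inequality,
$$\alpha\;\mathbb E\sum_{e\in\ell\text{ marked}}\log\frac1{p_e}\;\le\;\mathbb E\log Z\;\le\;\log|\mathcal W|.\tag{B.1}$$

It remains to account for the unmarked edges. At an internal node, the marked edge has $p_e=p\le\frac12$, and
$$(1-p)\log\frac1{1-p}\le p\log\frac1p.$$
This holds because the right side minus the left side is concave on $[0,\frac12]$ and vanishes at both endpoints. Multiply by the probability that the branch of $\ell$ passes through the node, and sum over nodes. The unmarked edges then contribute no more in expectation than the marked ones, so
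$$\log m=\mathbb E\sum_{e\in\ell}\log\frac1{p_e}\le2\,\mathbb E\sum_{e\in\ell\text{ marked}}\log\frac1{p_e}.$$
With (B.1), this gives $m\le|\mathcal W|^{2/\alpha}\le\Lambda_k$. ∎

### B.2. Proof of Lemma 3.7.

We use two observations.

*Refinement does not increase $\lambda$.* Suppose $(C',M')$ refines $(C,M)$, and take a lean tree over $(C',M')$. Perform the same splittings starting from $(C,M)$. Each new node is refined by the corresponding old node, so the splittings are legitimate and the leaves are viable.

*A lean tree with $m\ge2$ leaves can be pruned to one with $m-1$ leaves.* If $m=2$, keep only the root, which is viable. If $m>2$, argue inductively. Prune the unmarked subtree of the root if it is strictly larger than the marked one, and prune the marked subtree otherwise. The chosen subtree has at least two leaves, and the inequality at the root is preserved.

Since $b\le a^*$, the state $(C\cap\mathfrak h(b),M\cup\{b\})$ refines $(C\cap\mathfrak h(a^*),M)$. Thus $h_a\ge l_b\ge u$.

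If $u=0$, the first observation gives $\lambda(C,M)\ge h_a$. Otherwise, take a lean tree with $h_a$ leaves over the unmarked child for $a$. By pruning, take one with exactly $u\le l_a$ leaves over the marked child. Since $u\le h_a$, together they form a lean tree over $(C,M)$. It has $h_a+u$ leaves.

The case $c=b$ is symmetric, because $a\le b^*$. ∎

### B.3. Proof of Proposition 3.8.

(1) At each non-singleton node choose $a,b$ as in Lemma 2.4(2), and split at a literal $c\in\{a,b\}$ with $l_c=u$. We claim that at most $\lambda(C,M)$ landmarks lie below each node $(C,M)$. This is clear at a leaf. At an internal node, induction and Lemma 3.7 bound their number by
$$l_c+h_c=u+h_c\le\lambda(C,M).$$
Now apply Lemma 3.6 at the root.

(2) Let $t(C,M)$ be the number of tests performed by $\mathtt{BUILD}(C,M)$, including those in abandoned runs. Let $d$ be the number of complementary pairs cutting $C$, and write $\lambda=\lambda(C,M)$. We prove by induction on $d$ that
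$$t(C,M)\le1+3d\lambda^2.$$

If the call returns in step 1, then $t=1$. Otherwise $\lambda\ge1$, and every child is cut by at most $d-1$ pairs.

One of the two marked children has $\lambda$-value $u$. Its run needs at most $1+3(d-1)u^2$ tests, so step 3 uses at most twice that number, whichever run finishes first. Step 4 uses at most $1+3(d-1)h_c^2$ tests. Lemma 3.7 applies to either value of $c$, and gives
$$\lambda^2\ge(h_c+u)^2\ge h_c^2+2u^2.$$
Therefore
$$t(C,M)\le4+3(d-1)(2u^2+h_c^2)\le4+3(d-1)\lambda^2\le1+3d\lambda^2.$$

Lemma 3.6 now gives the stated bound at the root. Every node of the output was tested, so the same bound holds for its size. Every other node of the extended peeling has a non-viable ancestor, and is therefore not viable. ∎

## Appendix C. Navigation (proofs).

### C.1. Proof of Proposition 4.2.

For $x\in F$, let $\rho(x)$ be the component of $R$ containing the sink at the end of the descent path from $x$. This is defined by Lemma 4.1, and it shows that every component of $F$ meets $R$.

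The descent rule is memoryless, so $R$ contains the descent path from each of its vertices. Thus $x\in\rho(x)$ whenever $x\in R$. It remains to show that $\rho(x)=\rho(y)$ for every edge $xy$ of $F$.

We use induction on the later endpoint $x$ of the edge. Call the free neighbors preceding $x$ its *lower neighbors*. The descent step at $x$ goes to one of them, so it suffices to show that $\rho$ is constant on the lower neighbors.

Suppose $x$ is a landmark. Then every lower neighbor is joined to $x$ in $R$, and we are done.

Suppose $x$ is not a landmark. By Proposition 3.4(2), the complex $L_x$ has a vertex and is connected. Its vertices correspond to the lower neighbors of $x$. If $\{a,b\}\in L_x$, then $[x]_{\{a,b\}}$ is a free common neighbor of $[x]_a$ and $[x]_b$. All three of these vertices precede $x$, by Lemma 2.6. The induction hypothesis gives
$$\rho([x]_a)=\rho([x]_{\{a,b\}})=\rho([x]_b).$$
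Since $L_x$ is connected, $\rho$ is constant on the lower neighbors. ∎

### C.2. Proof of Theorem 4.3.

For $k=1$, a viability test is a linear program with at most $1+sn^2$ variables and with $\alpha=1/(8r)$. Scheduling the nested runs of $\mathtt{BUILD}$ adds polynomial overhead per test, since the recursion has depth at most $n$. By Proposition 3.8(2) and Lemma 4.1, the stored tree and the roadmap are obtained in time $N^{O(r)}$.

(1) Output one vertex from each component of $R$. This is correct by Proposition 4.2.

(2) Follow the descent paths from the two vertices. By Proposition 4.2, the vertices are joined in $F$ exactly when their sinks are joined in $R$. In that case, concatenate the two descent paths with a path in $R$.

(3) Apply part (1) inside $K$, with the non-empty sets $O_i\cap K$ as obstacles. This gives a vertex in each component of $F\cap K$; the cases where $|K|\le1$ or no obstacle meets $K$ are trivial. Add to $R$ the descent paths in $F$ from these vertices. Let $R_K$ be the union of those components of the enlarged graph that meet $K$.

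Each component of $U$ contains exactly one component of $R_K$, and all sinks in $U$ belong to $R_K$. Store $R_K$ in a search tree, together with distances and shortest-path pointers to $K\cap R_K$.

Read the branch of $x$ as a binary string, with $1$ for a marked edge and $0$ for an unmarked edge, and pad it with zeros to length $n$. Let $\beta(x)$ be the integer it represents. Then $\beta$ is strictly increasing with respect to $\prec$. For $x\in U$, put
$$\varphi(x):=\begin{cases}0&\text{if }x\in K,\\ \mathrm{dist}_{R_K}(x,\,K\cap R_K)&\text{if }x\in R_K\smallsetminus K,\\ |R_K|+\beta(x)&\text{otherwise.}\end{cases}$$

In the second case, let $\mathtt{next}$ follow the stored pointer. In the third case $x$ is not a sink, and we let $\mathtt{next}$ be the descent step. Both moves decrease $\varphi$. A trajectory makes at most $T$ descent steps, followed by at most $|R_K|$ steps inside $R_K$.

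Evaluating $\varphi$ or $\mathtt{next}$ requires one table lookup, one branch of the peeling, and at most $n$ tests of membership in $F$. This takes time $N^{O(1)}$. ∎

## Appendix D. Proof of Theorem 4.5.

Products of paths are duals of poc sets, and products of subpaths are convex in them. The number $n$ is the sum of the lengths of the paths.

### D.1. Long Paths.

Let $X=\{0,\dots,4m\}^{r+1}$. For odd $t$, put $c_t=4m$ if $t\equiv1\pmod4$, and $c_t=0$ otherwise. For $2\le i\le r+1$ and odd $t<4m$, remove the wall
$$\{x\mid x_i=t,\ (x_1,\dots,x_{i-1})\ne(c_t,\dots,c_t)\}.$$

Classifying its vertices by the first coordinate that differs from $c_t$ splits this wall into $i-1$ disjoint convex sets. Walls with the same $i$ are disjoint, so the ply is at most $r$. Counting gives $N=m(r+1)(r+4)$.

Let $F_i$ be the free space of the same construction in the first $i$ coordinates. Let $D_i$ be the distance in $F_i$ from $(0,\dots,0)$ to $(4m,\dots,4m)$, so that $D_1=4m$.

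For $i\ge2$, the $2m+1$ slices of $F_i$ with $x_i$ even are copies of $F_{i-1}$. Each odd slice is a single door, and the doors alternate between the two corners. Hence
$$D_i=(2m+1)D_{i-1}+4m.$$
Thus $D_{r+1}$ is finite and at least $(2m)^{r+1}=\Omega_r(N^{r+1})$.

### D.2. Large Betti Numbers.

Let $m\ge2$, $J=\{0,\dots,2m-2\}$ and $E=\{0,1\}^k\times\{1,\dots,r\}$. Put $X=\{0,1\}^k\times J^E$. For each $(w,i)\in E$ and each odd $t\in J$, introduce the obstacle
$$\{(v,y)\mid v=w,\ y_{w,i}=t\}.$$
The ply is $r$, and $N=k+3r2^k(m-1)$.

Let $Q$ be a $j$-dimensional face of $[0,1]^k$. A cube $Q\times Q'$ belongs to $\mathtt{Cube}(F)$ exactly when every coordinate $(w,i)$, with $w$ a vertex of $Q$, is constant and even on $Q'$. The other coordinates are unrestricted. The admissible cubes $Q'$ therefore form a complex with $m^{r2^j}$ components, each contractible. For $k=0$ this already gives $m^r$ components.

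For $k\ge1$, filter the cellular chains of $\mathtt{Cube}(F)$ by $\dim Q$. The $E^1$ page of the resulting spectral sequence is concentrated in one row. So the homology of $\mathtt{Cube}(F)$ is that of a chain complex which vanishes above degree $k$, has dimension $m^{r2^k}$ in degree $k$, and has dimension $2k\,m^{r2^{k-1}}$ in degree $k-1$. Consequently
$$\dim H_k(\mathtt{Cube}(F))\ge m^{r2^k}-2k\,m^{r2^{k-1}}=\Omega_{r,k}(N^{r2^k}).$$

### D.3. Running Time.

Given a graph $\Gamma=(V,E)$ and an integer $r$, introduce a literal $a_{v,i}$ for each $v\in V$ and $1\le i\le r$. For distinct pairs $(v,i)$ and $(w,j)$, impose $a_{v,i}<a_{w,j}^*$ unless $i\ne j$ and $vw\in E$. There are no chains of three literals, so these relations define a poc set.

The vertices of its dual correspond to cliques of $\Gamma$ whose members carry distinct labels from $\{1,\dots,r\}$. Let
$$O_i:=\mathfrak h(\{a_{v,i}^*\mid v\in V\})$$
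be the set of labelled cliques that omit label $i$. There are $r$ obstacles, all containing the empty clique, so the ply is $r$. Also $N=r(|V|+1)$.

The free space is non-empty exactly when $\Gamma$ has a clique of size $r$. Under ETH, this cannot be decided in time $f(r)|V|^{o(r)}$ for any computable $f$ [8]. ∎
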